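\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\tr}{^{\mathrm{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\allowdisplaybreaks
\title{Improved Convergence Rates of Online Critics\\ in Native Spaces with a Self-Tuning Dead Zone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper improves the known convergence rates of online critics in a reproducing kernel Hilbert space (RKHS). Consider a Lipschitz domain in $\RR^n$, a kernel of Sobolev order $\tau>1+n/2$, centers with fill distance $h$, and a value function in the range of the kernel integral operator. Niu et al.\ bounded the ultimate Bellman residual by $O(h^{\tau-n/2})$, using a dead zone matched to the unknown approximation error. We obtain $O(h^s)$, $s=2\tau-1-n/2$, with a learning law that has one more scalar state and does not need to know that error. For Mat\'ern kernels of integer order, smooth closed loops, and trajectories that keep exploring the whole domain, no critic with $O(h^{-n})$ centers and convergent weights has a better worst-case order. For such trajectories, and an exponentially stabilizing policy that leaves the domain invariant, we also recover the value function. Up to logarithms, the error is $O(h^s)$ uniformly and $O(h^{s/2})$ in the native norm, with no persistence of excitation constant. When these hypotheses hold for the optimal value function and feedback, a fixed number of runs recovers the optimal value function at the same orders, without an initial stabilizing policy.
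\end{abstract}

\section{Introduction}

Optimal feedback design for a nonlinear system leads to the Hamilton-Jacobi-Bellman (HJB) equation, which can seldom be solved in closed form. Policy iteration (PI) replaces it by a sequence of linear equations, each solved approximately by a ``critic.'' The accuracy of the resulting controller depends on the basis of the critic, and on how well the learning law uses that basis.

Galerkin critics go back to \cite{beard}, and online critics under persistence of excitation (PE) were analyzed in \cite{vl}. Rates in native spaces were derived for offline methods in \cite{bouland}. More recent kernel methods for the HJB equation use collocation \cite{ehring}, matrix inequalities \cite{hamzi}, or stochastic gradients with independent samples \cite{berthier}. For a critic driven by a trajectory, the best fill-distance rates that we know are those of Niu et al.\ \cite{niu}. Their Theorem~3 and Lemma~1 give an ultimate residual $O(h^{\tau-n/2})$, provided that an oracle sets the dead zone. Their Theorem~2 bounds the value function error, but in terms of a PE constant that depends on the basis and of an output of the error itself.

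This work improves both results. Under the regularity condition on the value function used in \cite{niu}, we raise the exponent from $\tau-n/2$ to $2\tau-1-n/2$, which at least doubles it when $n\ge2$, and we remove the oracle (Theorem~\ref{th:rate}). For Mat\'ern kernels of integer order and smooth closed loops, no placement of centers gives a better worst-case uniform residual (Theorem~\ref{th:lower}). Assuming exponential stability and a trajectory that covers the domain, we also obtain rates free of PE constants for the value function (Theorem~\ref{th:rate}) and for the optimal value function (Theorem~\ref{th:hjb}).

Several ingredients have precedents. Online estimation of an unknown disturbance bound appears in \cite{feng}, and in an asymptotically optimal discrete-time form in the work of Sokolov, see \cite{sokolov}. Our law is a continuous-time form of the averaging of quadratic lower models \cite{dfr,grimmer}, and its leakage term resembles the $e$-modification \cite{na}. The approximation estimate is Schaback's doubling argument \cite{schaback}, for which inverse theorems are given in \cite{wenzel}. We also use exact penalization under a source condition \cite{burger} and the subsolution formulation of optimal control \cite{dfvr,berthier}.

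\section{Problem Statement}

Let $\Omega\subset\RR^n$ be the closure of a bounded Lipschitz domain that contains the origin. Consider the system and cost
\[
\dot x=f(x)+g(x)u,\qquad \int_0^\infty\big(Q(x)+|u|_R^2\big)\,\mathrm{d}t,
\]
where $f$, $g$, and $Q\ge0$ are continuous, $R\succ0$, and $|u|_R^2\triangleq u\tr Ru$. For a continuous feedback $\mu$ and $w\in C^1(\Omega)$, set
\begin{gather*}
\psi\triangleq f+g\mu,\qquad \calH_\mu(w)\triangleq\psi\tr\nabla w+Q+|\mu|_R^2,\\
\mu_w\triangleq-\tfrac12R^{-1}g\tr\nabla w,\quad \calH(w)\triangleq f\tr\nabla w+Q-|\mu_w|_R^2 .
\end{gather*}
Completing the square gives
\begin{equation}\label{eq:square}
\calH_\mu(w)=\calH(w)+|\mu-\mu_w|_R^2 .
\end{equation}
When they are $C^1$, the value function $V_\mu$ of a stabilizing feedback and the optimal value function $V^\star$ satisfy
\[
\calH_\mu(V_\mu)=0,\quad \calH(V^\star)=0,\quad V_\mu(0)=V^\star(0)=0,
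\]
and the optimal feedback is $u^\star=\mu_{V^\star}$. We call $\mu$ \emph{exponentially stabilizing on $\Omega$} if there are $M,\alpha>0$ such that the solutions of $\dot y=\psi(y)$ starting in $\Omega$ stay in $\Omega$ and satisfy $|y(t)|\le Me^{-\alpha t}$.

As in \cite{niu}, the critic evaluates the known functions $f,g,Q,\mu$ along a trajectory $x:[0,\infty)\to\Omega$. We allow any measurable trajectory, so probing inputs and resets are included. Let $\Gamma$ be the closure of its range. Let $\omega\subseteq\Gamma$ be the nonempty compact set of points all of whose neighborhoods are occupied for an infinite total time. If $x(\cdot)$ is uniformly continuous, as it is under a bounded input without resets, then $\omega$ is the usual positive limit set.

The goal is to bound the Bellman residual
\[
e(t)\triangleq\calH_\mu(\hat v(t))(x(t))
\]
of an online estimate $\hat v(t)$, as well as its distance to the value function, using a law whose parameters do not depend on that function.

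\section{Notation and Preliminaries}

We write $\|\cdot\|_S$ for the supremum norm on a set $S$, and $[z]_+\triangleq\max\{z,0\}$. The letter $C$ denotes constants that do not depend on the centers, the trajectory, or the learning rate.

\subsection{Elements of RKHS Theory}

Let $\knl$ be a strictly positive definite $C^2$ kernel on $\RR^n$, and let $H$ be its native space on $\Omega$. Elements of $H$ are restrictions of $C^1$ functions, and $\|w\|_\Omega+\|\nabla w\|_\Omega\le C\|w\|_H$ \cite{wendland,zhou}. Given $N$ centers $\Xi_N\subset\Omega$, let $H_N\triangleq\mathrm{span}\{\knl(\xi,\cdot):\xi\in\Xi_N\}$. The orthogonal projection $\Pi_N$ onto $H_N$ interpolates at the centers. Hence, if $0\in\Xi_N$ and $v(0)=0$, then $\Pi_Nv$ lies in
\[
H_N^0\triangleq\{w\in H_N:w(0)=0\}.
\]
The operator $\calL\varphi\triangleq\int_\Omega\knl(\cdot,y)\varphi(y)\,\mathrm{d}y$ is bounded from $L^2(\Omega)$ to $H$, and
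\begin{equation}\label{eq:adj}
(\calL\varphi,w)_H=(\varphi,w)_{L^2},\qquad w\in H .
\end{equation}
The regularity condition of \cite{niu} is $V_\mu=\calL\varphi$ with $\varphi\in L^2(\Omega)$.

\subsection{The Differential Operator $A$}

Set $Aw\triangleq\psi\tr\nabla w$. Then $Aw(x)=(w,\ell_x)_H$, where $\ell_x\triangleq\psi(x)\tr\nabla_x\knl(x,\cdot)\in H$ depends continuously on $x$ \cite{zhou}. The next lemma is the usual passage from a residual to an error by integration along the flow; compare \cite{liu}.

\begin{lemma}\label{lem:flow}
Let $\mu$ be exponentially stabilizing on $\Omega$. There is $C_0$ such that, for all $T>0$ and all $w\in H$ with $w(0)=0$,
\begin{align}
\max_\Omega w&\le T\|[-Aw]_+\|_\Omega+C_0e^{-\alpha T}\|w\|_H,\label{eq:oneside}\\
\|w\|_\Omega&\le T\|Aw\|_\Omega+C_0e^{-\alpha T}\|w\|_H.\label{eq:twoside}
\end{align}
\end{lemma}
\begin{proof}
We have $|w(y)|\le C|y|\|w\|_H$ on $\Omega$. This follows from the bound on $\nabla w$ in a ball about the origin, and from the bound on $w$ outside it. Along a closed-loop solution,
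\[
w(y(0))=w(y(T))-\int_0^TAw(y(t))\,\mathrm{d}t,
\]
which gives \eqref{eq:oneside}. Applying \eqref{eq:oneside} to $\pm w$ gives \eqref{eq:twoside}.
\end{proof}

\subsection{The Self-Tuning Learning Law}

Fix a subspace $U\subseteq H_N$, an initial estimate $w_0\in U$, a learning rate $a>0$, and constants $c,\eta>0$. The law has two modes, (E) for evaluating a policy and (O) for approximating $V^\star$:
\begin{align*}
\text{(E)}\quad&F_1(x,w)=\calH_\mu(w)(x),&&F_2=-F_1,\\
\text{(O)}\quad&F_1(x,w)=-\calH(w)(x),&&F_2=0 .
\end{align*}
In both modes, each $F_i$ is a convex polynomial in $w\in U$ with coefficients continuous in $x$, and $\max\{F_1,F_2\}\ge0$. For compact $S\subseteq\Omega$, define
\begin{align*}
G_i(x,w)&\triangleq F_i(x,w)+\tfrac c2\|w-w_0\|_H^2,\\
\calJ_S(w)&\triangleq\max_{x\in S}\max_{i=1,2}G_i(x,w).
\end{align*}
Let $G_i'$ be the gradient of $G_i$ with respect to $w\in U$ in the inner product of $H$. The estimate $\hat v(t)\in U$ and a scalar $D(t)$ evolve according to
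\begin{equation}\label{eq:law}
\begin{aligned}
z_i&=\big[G_i(x(t),\hat v)-D-\eta\big]_+,&&i=1,2,\\
\dot{\hat v}&=-a\textstyle\sum_iz_i\,G_i'(x(t),\hat v),&&\hat v(0)=w_0,\\
\dot D&=ac\textstyle\sum_iz_i(z_i+\eta),&&D(0)=0 .
\end{aligned}
\end{equation}

\subsection{Online Coordinate Realization}

Take mode (E) with $U=H_N$. Let $\hat W$ and $W_0$ be the coordinates of $\hat v$ and $w_0$, let $\KK_N\triangleq[\knl(\xi_i,\xi_j)]$, and let $\sigma_j(t)\triangleq\ell_{x(t)}(\xi_j)$. Then $z_1=[e-\delta]_+$ and $z_2=[-e-\delta]_+$, and
\begin{align*}
\delta&=D+\eta-\tfrac c2(\hat W-W_0)\tr\KK_N(\hat W-W_0),\\
\dot{\hat W}&=-a(z_1-z_2)\KK_N^{-1}\sigma-ac(z_1+z_2)(\hat W-W_0).
\end{align*}
This is the gradient law of \cite{niu} with a dead zone of variable width $\delta$ and a leakage that acts only outside it.

\subsection{Convergence and Online Performance Bounds}

The first theorem shows that $D$ never exceeds the best value of $\calJ_\Gamma$ attainable in $U$. This property takes the place of the oracle.

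\begin{theorem}\label{th:law}
Let $\calJ^*\triangleq\min_U\calJ_\Gamma$. In either mode and for every measurable trajectory, \eqref{eq:law} has a unique solution on $[0,\infty)$. It converges to a limit $(\hat v_\infty,D_\infty)$, and
\begin{equation}\label{eq:limit}
\calJ_\omega(\hat v_\infty)\le D_\infty+\eta\le\calJ^*+\eta .
\end{equation}
The total time during which $\max_iF_i(x(t),\hat v(t))>\calJ^*+2\eta$ is at most $\calJ^*/(2ac\eta^2)$.
\end{theorem}
\begin{proof}
The right-hand side of \eqref{eq:law} is measurable in $t$. It is locally bounded and locally Lipschitz in $(\hat v,D)$, uniformly in $t$. Hence there is a unique maximal Carath\'eodory solution. Let $w^*$ minimize $\calJ_\Gamma$ on $U$, and set
\[
\calV\triangleq D+\tfrac c2\|w^*-\hat v\|_H^2-\calJ^* .
\]
Since $\max_iF_i\ge0$, we have $\calV(0)\le0$. Whenever $z_i>0$, we have $z_i+\eta=G_i(x,\hat v)-D$. Because $G_i(x,\cdot)$ is $c$-strongly convex, for almost all $t$,
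\begin{align*}
\dot\calV&=ac\sum_iz_i\big(G_i(x,\hat v)+(G_i'(x,\hat v),w^*-\hat v)_H-D\big)\\
&\le ac\sum_iz_i\big(G_i(x,w^*)-\tfrac c2\|w^*-\hat v\|_H^2-D\big)\\
&\le-ac(z_1+z_2)\calV .
\end{align*}
Thus $\calV\le0$ throughout. As $D$ is nondecreasing, it follows that $0\le D\le\calJ^*$ and that $\hat v$ is bounded. The solution is therefore global, $D$ converges, and
\begin{equation}\label{eq:budget}
ac\int_0^\infty\sum_iz_i(z_i+\eta)\,\mathrm{d}t=D_\infty\le\calJ^* .
\end{equation}
In particular $z_1$ and $z_2$ are integrable. Then $\dot{\hat v}$ is integrable, and $\hat v$ converges.

Suppose that $G_i(y,\hat v_\infty)>D_\infty+\eta$ for some $y\in\omega$. By continuity, $z_i(t)$ exceeds a positive constant whenever $t$ is large and $x(t)$ lies in a fixed neighborhood of $y$. These times have infinite measure, which contradicts integrability. This proves \eqref{eq:limit}. Finally, $F_i>\calJ^*+2\eta$ implies $z_i>\eta$, so the last claim follows from \eqref{eq:budget}.
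\end{proof}

The next theorem is the counterpart of Theorems 2 and 3 of \cite{niu}. For $v\in H$, write $\epsilon_N(S)\triangleq\|A(I-\Pi_N)v\|_S$.

\begin{theorem}\label{th:residual}
Use mode (E) with $U=H_N$, and let $x(\cdot)$ be uniformly continuous.
\begin{enumerate}
\item The residual satisfies
\begin{multline}\label{eq:cheb}
\limsup_{t\to\infty}|e(t)|\\
\le\min_{w\in H_N}\Big\{\|\calH_\mu(w)\|_\Gamma+\tfrac c2\|w-w_0\|_H^2\Big\}+\eta .
\end{multline}
\item Every critic in $H_N$ whose weights converge has $\limsup_{t\to\infty}|e(t)|\ge\min_{w\in H_N}\|\calH_\mu(w)\|_\omega$.
\item Suppose that $v=V_\mu\in H$, and that the PE condition $\int_t^{t+\Delta}|Aw(x(t'))|^2\mathrm{d}t'\ge\gamma_1\|w\|_H^2$ holds with $\gamma_1>0$ for all $t\ge0$ and $w\in H_N$. Then
\begin{multline*}
\|\Pi_Nv-\hat v_\infty\|_H\\
\le\sqrt{\Delta/\gamma_1}\,\big(2\epsilon_N(\Gamma)+\tfrac c2\|v-w_0\|_H^2+\eta\big).
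\end{multline*}
\end{enumerate}
\end{theorem}
\begin{proof}
For any critic with a limit $\hat v_\infty$, we have $\limsup|e(t)|=\|\calH_\mu(\hat v_\infty)\|_\omega$, since $\omega$ is the positive limit set. This gives 2), and with \eqref{eq:limit} it gives 1).

For 3), put $\bar v\triangleq\Pi_Nv-\hat v_\infty$. Letting $t\to\infty$ in the PE condition gives $\gamma_1\|\bar v\|_H^2\le\Delta\|A\bar v\|_\omega^2$. Now $A\bar v=\calH_\mu(\Pi_Nv)-\calH_\mu(\hat v_\infty)$, and $\|\calH_\mu(\Pi_Nv)\|_\Gamma=\epsilon_N(\Gamma)$. The second term is bounded by \eqref{eq:cheb} with $w=\Pi_Nv$, for which $\|w-w_0\|_H\le\|v-w_0\|_H$.
\end{proof}

\noindent\underline{Remark 1}: As $c,\eta\to0$, the bound \eqref{eq:cheb} tends to the smallest uniform residual on $\Gamma$ that the basis permits. By part 2), this is optimal among convergent critics when $\omega=\Gamma$. It is at most $\epsilon_N(\Gamma)$, which is the smallest dead-zone width allowed in \cite[Thm.~3]{niu}. (The bound printed there has a further factor $1/a$. Its proof gives the width itself, and an estimate that stays inside the dead zone is never updated.) Part 3) replaces the factor $\sqrt{\gamma_2\Delta}/\gamma_1$ of \cite[Thm.~2]{niu}, where $\gamma_2\ge\gamma_1$, by $\sqrt{\Delta/\gamma_1}$, and its right-hand side does not involve the estimate.

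\smallskip
We next remove $\gamma_1$. Call $\hat v\in U$ \emph{settled} if
\begin{equation}\label{eq:settled}
\calJ_\omega(\hat v)\le\min_U\calJ_\Omega+2\eta .
\end{equation}
By Theorem~\ref{th:law}, $\hat v(t)$ is settled for all large $t$. If $\omega=\Omega$, then the inequality $\calJ_\Omega(\hat v(t))\le D(t)+2\eta$ also holds for all large $t$. It involves only known quantities, and it certifies \eqref{eq:settled}.

For later use, the target $v$ in the following theorem need not be the value function of $\mu$.

\begin{theorem}\label{th:value}
Use mode (E) with $0\in\Xi_N$, $U=H_N^0$, and $w_0=0$. Let $v=\calL\varphi$ with $v(0)=0$, and set $d\triangleq\|\calH_\mu(v)\|_\Omega$. Suppose that $T,\vartheta\ge0$ satisfy $cT\|\varphi\|_{L^1}\le\frac12$ and
\begin{equation}\label{eq:stab}
\|w\|_\Omega\le T\|Aw\|_\omega+\vartheta\|w\|_H
\end{equation}
for all $w\in H$ with $w(0)=0$. Put
\[
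B\triangleq\epsilon_N(\Omega)+2d+2\eta+c\vartheta^2\|\varphi\|_{L^1}^2 .
\]
Then, for every settled $\hat v$, the error $\tilde v\triangleq v-\hat v$ satisfies
\begin{gather*}
\|A\tilde v\|_\omega\le2B,\qquad\|\tilde v\|_H\le2\sqrt{B/c},\\
\|\tilde v\|_\Omega\le2TB+2\vartheta\sqrt{B/c}.
\end{gather*}
\end{theorem}
\begin{proof}
Compare $\hat v$ with $\Pi_Nv\in U$ in \eqref{eq:settled}. Since $\calH_\mu(w)=\calH_\mu(v)-A(v-w)$ and $\|\Pi_Nv\|_H\le\|v\|_H$,
\[
\|A\tilde v\|_\omega+\tfrac c2\|\hat v\|_H^2\le\epsilon_N(\Omega)+2d+2\eta+\tfrac c2\|v\|_H^2 .
\]
Expanding $\|\hat v\|_H^2=\|v-\tilde v\|_H^2$ and using \eqref{eq:adj}, we obtain
\[
\|A\tilde v\|_\omega+\tfrac c2\|\tilde v\|_H^2\le\epsilon_N(\Omega)+2d+2\eta+c(\varphi,\tilde v)_{L^2}.
\]
By \eqref{eq:stab} and Young's inequality,
\begin{align*}
c(\varphi,\tilde v)_{L^2}&\le c\|\varphi\|_{L^1}\big(T\|A\tilde v\|_\omega+\vartheta\|\tilde v\|_H\big)\\
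&\le\tfrac12\|A\tilde v\|_\omega+\tfrac c4\|\tilde v\|_H^2+c\vartheta^2\|\varphi\|_{L^1}^2 .
\end{align*}
Hence $\frac12\|A\tilde v\|_\omega+\frac c4\|\tilde v\|_H^2\le B$. The third bound follows from \eqref{eq:stab}.
\end{proof}

\section{Explicit Error Bounds and Fill Distances}

The fill distance of $X\subseteq\Omega$ is $h_X\triangleq\sup_{y\in\Omega}\mathrm{dist}(y,X)$. We say that $\knl$ has \emph{Sobolev order} $\tau$ if $H=W_2^\tau(\Omega)$ with equivalent norms. We always take $\tau>1+n/2$, and write
\[
h\triangleq h_{\Xi_N},\qquad\lambda\triangleq\log(1/h),\qquad s\triangleq2\tau-1-n/2 .
\]
The Mat\'ern kernel with Fourier transform proportional to $(1+|\zeta|^2)^{-\tau}$ has order $\tau$. The Wendland kernel of smoothness $k\ge1$ has order $k+(n+1)/2$ \cite{wendland}.

We use the following sampling inequality \cite[Thm.~4.1]{alt}. Let $\kappa>n/2$ and $p\in\{2,\infty\}$, and let $l$ be an integer with $0\le l<\kappa-n/2+n/p$. For all finite $X\subset\Omega$ with $h_X$ sufficiently small and all $w\in W_2^\kappa(\Omega)$,
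\begin{equation}\label{eq:sampling}
|w|_{W_p^l}\le C\big(h_X^{\kappa-l-n/2+n/p}\|w\|_{W_2^\kappa}+h_X^{-l}\|w\|_X\big).
\end{equation}

\begin{lemma}\label{lem:approx}
Let $v=\calL\varphi$. Let $\calP_N(x)\triangleq\|(I-\Pi_N)\knl(x,\cdot)\|_H$ be the power function, and $\calP_N^A\triangleq\max_{x\in\Omega}\|(I-\Pi_N)\ell_x\|_H$. Then
\begin{equation}\label{eq:power}
\epsilon_N(\Omega)\le\calP_N^A\,\|\calP_N\|_{L^2}\|\varphi\|_{L^2}.
\end{equation}
If $\knl$ has Sobolev order $\tau$ and $h$ is sufficiently small, then
\begin{equation}\label{eq:jackson}
\|v-\Pi_Nv\|_{C^1(\Omega)}\le Ch^s\|\varphi\|_{L^2}.
\end{equation}
\end{lemma}
\begin{proof}
Let $w\triangleq v-\Pi_Nv$. By \eqref{eq:adj},
\[
\|w\|_H^2=(v,w)_H\le\|\varphi\|_{L^2}\|w\|_{L^2}.
\]
Combining this with $|w(x)|\le\calP_N(x)\|w\|_H$ and $Aw(x)=(w,(I-\Pi_N)\ell_x)_H$ gives \eqref{eq:power}. Since $w$ vanishes on $\Xi_N$, \eqref{eq:sampling} gives $\|w\|_{L^2}\le Ch^\tau\|w\|_H$, so $\|w\|_H\le Ch^\tau\|\varphi\|_{L^2}$. It also gives $\|w\|_{C^1}\le Ch^{\tau-1-n/2}\|w\|_H$, and \eqref{eq:jackson} follows.
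\end{proof}

The estimate in \cite{niu} has $\max_x\|\ell_x\|_H$ in place of $\calP_N^A$. The set $\{\ell_x:x\in\Omega\}$ is compact, and $\Pi_N\to I$ strongly as $h\to0$. Hence $\calP_N^A\to0$, and \eqref{eq:power} is also an improvement for Gaussian and inverse multiquadric kernels. For Sobolev kernels we obtain the main result, whose first part is compared with \cite{niu} in Table~\ref{tab:rates}.

\begin{theorem}\label{th:rate}
Let $\knl$ have Sobolev order $\tau>1+n/2$, let $V_\mu=\calL\varphi$ with $\varphi\in L^2(\Omega)$, and let $h$ be sufficiently small. Use mode (E) with $w_0=0$ and $\eta=h^s$.
\begin{enumerate}
\item Take $U=H_N$ and $c=h^s$. For every uniformly continuous trajectory, the weights converge and
\[
\limsup_{t\to\infty}|e(t)|\le Ch^{2\tau-1-n/2}.
\]
The total time during which $|e(t)|$ exceeds this bound is at most $C/(ah^{2s})$. The constant depends on $\varphi$ only through a bound on $\|\varphi\|_{L^2}$.
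\item Suppose that $\mu$ is exponentially stabilizing on $\Omega$, that $\psi\in W_2^{\tau-1}(\Omega)^n$, that $0\in\Xi_N$, and that $h_\omega$ is sufficiently small. Take $U=H_N^0$ and $c=\lambda^{-2}$, and put $\beta\triangleq h^{s/2}+h_\omega^{\tau-1-n/2}$. Then, for all large $t$,
\begin{gather*}
\|\calH_\mu(\hat v(t))\|_\omega\le C\beta^2,\qquad\|V_\mu-\hat v(t)\|_H\le C\lambda\beta,\\
\|V_\mu-\hat v(t)\|_\Omega\le C\lambda^2\beta^2 .
\end{gather*}
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:jackson}, $\epsilon_N(\Omega)\le Ch^s$. In case 1) this gives $\calJ^*\le\calJ_\Omega(\Pi_NV_\mu)\le Ch^s$, and Theorems \ref{th:law} and \ref{th:residual} apply.

In case 2), $A:H\to W_2^{\tau-1}(\Omega)$ is bounded, because the latter space is an algebra. Apply \eqref{eq:sampling} to $Aw$, on finite subsets of $\omega$ whose fill distances tend to $h_\omega$. This gives
\[
\|Aw\|_\Omega\le C\|Aw\|_\omega+Ch_\omega^{\tau-1-n/2}\|w\|_H .
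\]
Insert this in \eqref{eq:twoside} with the horizon $s\lambda/\alpha$. We obtain \eqref{eq:stab} with $T\le C\lambda$ and $\vartheta\le C\lambda\beta$. Since $cT\to0$ as $h\to0$, Theorem~\ref{th:value} applies to $v=V_\mu$, with $d=0$ and $B\le C\beta^2$.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{lll}\hline\hline
Kernel & \cite[Lemma 1]{niu} & Theorem \ref{th:rate}\\ \hline
Mat\'ern, order $\tau>1+n/2$ & $h^{\tau-n/2}$ & $h^{2\tau-1-n/2}$\\
Wendland, smoothness $k\ge1$ & $h^{k+1/2}$ & $h^{2k+n/2}$\\ \hline\hline
\end{tabular}
\caption{Order of the ultimate residual when $V_\mu=\calL\varphi$.}
\label{tab:rates}
\end{table}

\noindent\underline{Remark 2}: Part 2) needs exploration, since $\omega=\{0\}$ for the unperturbed closed loop. It places no condition on how often the trajectory returns to a region. Accordingly, it does not bound the time after which its estimates hold.

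\smallskip
Quasi-uniform centers have $h\asymp N^{-1/n}$, so that part 1) gives the order $N^{-s/n}$. We now show that no choice of centers or weights does better in the worst case.

\begin{theorem}\label{th:lower}
Let $\knl$ be the Mat\'ern kernel of integer order $\tau>1+n/2$. Let $\mu$ be exponentially stabilizing on $\Omega$, with $V_\mu=\calL\varphi$. Suppose that $\psi$ is $C^\infty$ and $Q>0$ on an open ball $\mathcal B\subset\Omega\setminus\{0\}$. For every $\varepsilon>0$ there is $c_*>0$ with the following property. For all large $N$ and every set of $N$ centers, there is a continuous state cost $Q'\ge0$ under which $\mu$ has a value function $v'=\calL\varphi'$ with $\|\varphi'-\varphi\|_{L^2}\le\varepsilon$ and
\[
\inf_{w\in H_N}\|A(v'-w)\|_{\mathcal B}\ge c_*N^{-s/n}.
\]
For this cost, every critic in $H_N$ with convergent weights has $\limsup_{t\to\infty}|e(t)|\ge c_*N^{-s/n}$ on every uniformly continuous trajectory with $\omega\supseteq\mathcal B$.
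\end{theorem}
\begin{proof}
A constant multiple $\Lambda$ of $(I-\nabla^2)^\tau$ has the kernel as its fundamental solution. Hence every $w\in H_N$ is smooth and satisfies $\Lambda w=0$ away from the centers. Also, $b=\calL(\Lambda b)$ for every $b\in W_2^{2\tau}$ with compact support in the interior of $\Omega$. Note that $\psi$ has no zero in $\mathcal B$, because $AV_\mu\le-Q<0$ there.

\emph{Step 1: a differential equation for $Aw$.} We use the dimension count behind Ore's common-multiple property. We seek operators
\[
P=\sum_{|\nu|\le k-1}p_\nu(x)\partial^\nu,\qquad P'=\sum_{|\nu|\le k-2\tau}p'_\nu(x)\partial^\nu
\]
with $PA=P'\Lambda$. Comparing coefficients gives, at each $x\in\mathcal B$, a homogeneous linear system of $\binom{k+n}{n}$ equations in $\binom{k-1+n}{n}+\binom{k-2\tau+n}{n}$ unknowns. No derivatives of the unknowns occur, and the matrix is smooth in $x$.

Fix $k$ so large that there are more unknowns than equations. Near a point of maximal rank the rank is constant, so on a small ball there is a smooth solution that vanishes nowhere. The $p_\nu$ cannot all vanish at a point of this ball. Indeed, the symbol of $P'\Lambda$ would then vanish there, and so would all the $p'_\nu$.

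Let $l$ be the order of $P$ on this ball, and let $P_y$ be its part of order $l$ with coefficients frozen at $y$. Choose a closed cube $K$ in the ball such that $P_y\ne0$ for all $y\in K$. Neither $P$ nor $K$ depends on the centers. For every $w\in H_N$ we have $PAw=0$ on $K\setminus\Xi_N$.

\emph{Step 2: a bump between the centers.} Divide $K$ into $(\lfloor N^{1/n}\rfloor+1)^n$ equal cubes. The interior of one of them contains no center. Let its inscribed open ball have midpoint $y$ and radius $r\asymp N^{-1/n}$. Fix a nonzero smooth $b$ with compact support in the open unit ball, and set
\begin{gather*}
b_r(x)\triangleq r^{2\tau-n/2}\,b\big(\tfrac{x-y}r\big),\\
\chi\triangleq P_y\big(\psi(y)\tr\nabla b\big),\qquad\chi_r(x)\triangleq\chi\big(\tfrac{x-y}r\big).
\end{gather*}
Then $\|\Lambda b_r\|_{L^2}\le C$ and $\|Ab_r\|_\Omega\le Cr^s$. The Fourier transform of $\chi$ is that of $b$ times a nonzero polynomial, so $\chi\neq0$. By compactness, $\|\chi\|_{L^2}$ is bounded away from zero and each derivative of $\chi$ is bounded, uniformly in $y\in K$.

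Let $P^\dagger$ be the formal adjoint of $P$. For every $w\in H_N$, Step 1 and scaling give
\begin{align*}
\int A(b_r-w)\,P^\dagger\chi_r\,\mathrm{d}x&=\int(PAb_r)\,\chi_r\,\mathrm{d}x\\
&=r^{s-l+n}\big(\|\chi\|_{L^2}^2+O(r)\big),
\end{align*}
while $\|P^\dagger\chi_r\|_{L^1}\le Cr^{n-l}$. Thus the seminorm $\mathcal E(v)\triangleq\inf_{w\in H_N}\|A(v-w)\|_{\mathcal B}$ satisfies $\mathcal E(b_r)\ge r^s/C$ for large $N$.

\emph{Step 3: the cost.} Choose $\varepsilon'>0$, independent of $N$ and the centers, with $\varepsilon'\|\Lambda b_r\|_{L^2}\le\varepsilon$. Set
\[
v_\pm\triangleq V_\mu\pm\varepsilon'b_r=\calL(\varphi\pm\varepsilon'\Lambda b_r),\quad Q_\pm\triangleq Q\mp\varepsilon'Ab_r .
\]
Since $\min_KQ>0$, we have $Q_\pm\ge0$ for large $N$. The integral of $-Ab_r$ along a closed-loop solution equals the initial value of $b_r$, so $v_\pm$ is the value function for $Q_\pm$. Finally, $\mathcal E(v_+)+\mathcal E(v_-)\ge2\varepsilon'\mathcal E(b_r)$, so one of the two signs gives the stated bound. The last claim follows from part 2) of Theorem~\ref{th:residual}.
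\end{proof}

The bounds in \cite{niu} concern $V_\mu$, and transfer to $V^\star$ only when $V_\mu$ is already close to $V^\star$. To reach $V^\star$ without such a policy, we run \eqref{eq:law} in stages, with $U=H_N^0$ and $\eta=h^s$. Each stage restarts the law on the remaining part of the trajectory. It stops at any settled estimate, which we call $\hat v_j$.
\begin{itemize}
\item Stage $0$ uses mode (O) with $c=h^s$. Its $w_0$ is the orthogonal projection of $\calL1/(2c\lambda^2|\Omega|)$ onto $U$.
\item Stage $j\ge1$ uses mode (E) with $\mu=\mu_{\hat v_{j-1}}$, $c=\lambda^{-2}$, and $w_0=0$.
\end{itemize}
The intermediate policies enter only through the residual. They are not assumed to be stabilizing, or to have value functions in $H$.

\begin{theorem}\label{th:hjb}
Let $\knl$ have Sobolev order $\tau>1+n/2$, and let $V^\star=\calL\varphi$ with $\varphi\in L^2(\Omega)$. Suppose that $u^\star$ is exponentially stabilizing on $\Omega$, that $0\in\Xi_N$, and that $\omega=\Omega$. Fix $0<\theta<1-(1+n/2)/\tau$, and put
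\[
j_0\triangleq1+\big\lceil\log(2/\theta)/\log(1+\theta/2)\big\rceil .
\]
Then every stage settles in finite time. For sufficiently small $h$ and all $j\ge j_0$,
\begin{align*}
\|\calH(\hat v_j)\|_\Omega&\le Ch^s,\\
\|V^\star-\hat v_j\|_\Omega&\le C\lambda^2h^s,\\
\|V^\star-\hat v_j\|_H&\le C\lambda h^{s/2},\\
\|u^\star-\mu_{\hat v_j}\|_\Omega&\le C\lambda^2h^{(1+\theta)s/2}.
\end{align*}
\end{theorem}
\begin{proof}
Removing an initial part of the trajectory does not change $\omega$, so every stage settles by Theorem~\ref{th:law}. Write $v\triangleq V^\star$ and $\tilde v_j\triangleq v-\hat v_j$, and let $A_\star$ be the operator $A$ for $u^\star$. Since $(1-\theta)\tau>1+n/2$, Sobolev embedding and interpolation give
\begin{equation}\label{eq:interp}
\|u^\star-\mu_{\hat v_j}\|_\Omega\le C\|\nabla\tilde v_j\|_\Omega\le C\|\tilde v_j\|_{L^2}^\theta\|\tilde v_j\|_H^{1-\theta}.
\end{equation}

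\emph{Stage $0$.} Let $\langle\cdot\rangle$ denote the mean over $\Omega$. Put $T\triangleq\lambda^2$ and $\delta_0\triangleq\|[-\calH(\hat v_0)]_+\|_\Omega$. By \eqref{eq:adj}, $c(w_0,w)_H=\langle w\rangle/(2T)$ for $w\in U$. Hence, up to an additive constant,
\[
\calJ_\Omega(w)=\|[-\calH(w)]_+\|_\Omega+\tfrac c2\|w\|_H^2-\tfrac1{2T}\langle w\rangle .
\]
By \eqref{eq:jackson}, both $\|\calH(\Pi_Nv)\|_\Omega$ and $\|v-\Pi_Nv\|_\Omega$ are at most $Ch^s$. Comparing $\hat v_0$ with $\Pi_Nv$ in \eqref{eq:settled} therefore gives
\begin{equation}\label{eq:stage0}
\delta_0+\tfrac1{2T}\langle\tilde v_0\rangle+\tfrac12h^s\|\hat v_0\|_H^2\le Ch^s .
\end{equation}
By \eqref{eq:square},
\[
A_\star(\hat v_0-v)=\calH_{u^\star}(\hat v_0)\ge\calH(\hat v_0)\ge-\delta_0 .
\]
For small $h$ we have $T\ge1$ and $C_0e^{-\alpha T}\le h^s$, so \eqref{eq:oneside} gives $-\tilde v_0\le T\delta_0+h^s\|\tilde v_0\|_H$ on $\Omega$. Since $|\tilde v_0|=\tilde v_0+2[-\tilde v_0]_+$,
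\[
\tfrac1{2T}\langle|\tilde v_0|\rangle\le\tfrac1{2T}\langle\tilde v_0\rangle+\delta_0+h^s\|\tilde v_0\|_H .
\]
Combining this with \eqref{eq:stage0}, we obtain
\[
\tfrac1{2T}\langle|\tilde v_0|\rangle+\tfrac12h^s\|\hat v_0\|_H^2\le h^s\big(C+\|\hat v_0\|_H\big).
\]
It follows that $\|\hat v_0\|_H\le C$, and then that $\|\tilde v_0\|_{L^1}\le C\lambda^2h^s$. Hence $\|\tilde v_0\|_{L^2}^2\le\|\tilde v_0\|_{L^1}\|\tilde v_0\|_\Omega\le C\lambda^2h^s$. For small $h$, \eqref{eq:interp} now gives $\|u^\star-\mu_{\hat v_0}\|_\Omega\le h^{\theta s/4}$.

\emph{Stage $j\ge1$.} Suppose that $\mu=\mu_{\hat v_{j-1}}$ satisfies
\[
\|u^\star-\mu\|_\Omega\le h^q,\qquad\theta s/4\le q\le s/2 .
\]
By \eqref{eq:square}, $d=\|\calH_\mu(v)\|_\Omega\le Ch^{2q}$, and by \eqref{eq:jackson}, $\epsilon_N(\Omega)\le Ch^s$. Moreover,
\[
\|A_\star w\|_\Omega\le\|Aw\|_\Omega+Ch^q\|w\|_H,\qquad w\in H .
\]
Insert this in \eqref{eq:twoside} for $A_\star$, with the horizon $s\lambda/\alpha$. We obtain \eqref{eq:stab} for $A$, with $T=s\lambda/\alpha$ and $\vartheta\le C\lambda h^q$. For small $h$, Theorem~\ref{th:value} applies with $B\le Ch^{2q}$, and gives
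\begin{equation}\label{eq:step}
\begin{gathered}
\|A\tilde v_j\|_\Omega\le Ch^{2q},\qquad\|\tilde v_j\|_H\le C\lambda h^q,\\
\|\tilde v_j\|_\Omega\le C\lambda^2h^{2q}.
\end{gathered}
\end{equation}
By \eqref{eq:interp}, for small $h$ and uniformly in $q$,
\begin{equation}\label{eq:policy}
\|u^\star-\mu_{\hat v_j}\|_\Omega\le C\lambda^2h^{(1+\theta)q}\le h^{(1+\theta/2)q}.
\end{equation}
Thus each stage replaces $q$ by $\min\{(1+\theta/2)q,\,s/2\}$, and every stage $j\ge j_0$ starts with $q=s/2$. The last three bounds of the theorem then follow from \eqref{eq:step} and \eqref{eq:policy}. For the first, \eqref{eq:square} gives
\[
|\calH(\hat v_j)|\le d+|A\tilde v_j|+|\mu-\mu_{\hat v_j}|_R^2\le Ch^s,
\]
since both policies are within $h^{s/2}$ of $u^\star$.
\end{proof}

\section{An Analytical Example}

We report no simulations. Since the condition $v=\calL\varphi$ restricts the boundary behavior of $v$ as well as its smoothness, we verify instead that the hypotheses of Theorems \ref{th:rate}--\ref{th:hjb} can hold together. Let $\Omega$ be the closed unit ball, let $f=0$ and $g=R=I$, and take a Mat\'ern kernel of integer order $\tau>1+n/2$. Fix a smooth cutoff $\chi$, supported in the interior of $\Omega$ and equal to one near the origin.

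By \eqref{eq:adj}, the range of $\calL$ is dense in $H$. We can therefore choose $\varphi_0$ so that
\[
v\triangleq\calL\varphi_0+\chi\,(|x|^2-\calL\varphi_0)
\]
satisfies $|\nabla v(x)-2x|\le|x|/2$ on $\Omega$. The second term lies in $W_2^{2\tau}$ and has compact support, so $v$ is in the range of $\calL$.

With $Q\triangleq|\nabla v|^2/4$ we have $\calH(v)=0$. By \eqref{eq:square}, $v$ is the optimal cost of steering the state to the origin within $\Omega$. The feedback $u^\star=-\nabla v/2$ satisfies $x\tr u^\star\le-\frac34|x|^2$, so it is exponentially stabilizing on $\Omega$. Near the origin it equals $-x$, which supplies the ball $\mathcal B$. A unit-speed polygonal path through a dense sequence is a trajectory with $\omega=\Omega$.

For $n=2$, $\tau=3$, and $\mu=u^\star$, the residual bound of \cite{niu} is $O(h^2)$. Theorem~\ref{th:rate} gives $O(h^4)$, which by Theorem~\ref{th:lower} is the exact worst-case order over nearby costs for quasi-uniform centers.

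\section{Conclusions}

One additional scalar state lets an online critic approach the smallest uniform residual that its basis permits, without knowledge of the approximation error. For Sobolev kernels and value functions in the range of $\calL$, the residual has order $h^{2\tau-1-n/2}$. This order is sharp for Mat\'ern kernels of integer order in the sense of Theorem~\ref{th:lower}. Under exponential stability and coverage of the domain, the same law gives rates for $V_\mu$, $V^\star$, and $u^\star$ that contain no PE constant. We have not shown that these latter rates are optimal, and the lower bound does not cover noninteger orders or Wendland kernels.

\end{document}
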